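# FPR Control in ASAT: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

ASAT (Yamada, Vishwakarma, and Vinayak, 2026) is an out-of-distribution (OOD) detector that learns from human labels. A human checks every input that it rejects, and checks each accepted input with probability $p$. Its main theorem states that, with probability at least $1-\delta$, an explicit confidence band holds at all times and the false positive rate (FPR) never exceeds a tolerance $\alpha$. The published proof relies on a finite-time law of the iterated logarithm (LIL). We give a short proof from Ville's inequality, with the same confidence radius and no burn-in time. It covers the unchanged algorithm when $p\ge\alpha$, and every $p$ if deployment also waits until the radius is at most $p$. Some such condition is necessary, because **the published statement is false for small $p$**. For $\alpha=\delta=0.05$ and $p=0.001$, we give a three-point example on which it fails with probability above $1/3$.

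## 1 Introduction

An OOD detector decides which inputs a model may handle and which must go to a human. The costly mistake is a false positive, in which an OOD input is accepted as in-distribution (ID). ASAT limits these mistakes by estimating the FPR from human feedback, adding a confidence radius, and using only thresholds for which the sum is at most $\alpha$.

Proposition 1 of Yamada et al. (2026) asserts that this procedure is safe when each scoring function is calibrated on data collected after its training. Its proof, the only one we know of, has two drawbacks.

**1) A Heavy External Tool.** The concentration step is delegated to the martingale LIL of Balsubramani (2015). Proving that result takes a uniform law of large numbers, a continuous mixture of supermartingales, an estimate of the mixture integral, and a stopping argument under a conditioned measure.

**2) An Unmet Hypothesis.** That LIL requires constant bounds on the martingale increments, but it is applied with the realized importance weights as the bounds. These weights are random, and they can all be small precisely because the sample has missed the false positives.

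> **Goal:** Prove the ASAT guarantee from first principles, with its original constants, and identify the condition on $p$ that it needs.

**Our Contribution.**

1. We prove both parts of the guarantee using only products $\prod_u(1\pm\theta X_u)$, Ville's inequality, and a union bound (Proposition 1).
2. We show that the guarantee does not hold for all $p$ as published. For $\alpha\le 0.1$, our condition $p\ge\alpha$ cannot be weakened to $p\ge\alpha/7$ (Proposition 2).

| Deployment rule | Range of $p$ | Estimation error | FPR |
|---|---|---|---|
| Unchanged | $p\ge\alpha$ | $<\psi_t$ | $\le\alpha$ |
| Also wait until the radius is at most $p$ | all $p$ | $<\psi_t$ | $\le\alpha$ |
| Unchanged | $p<\alpha$ | $<(\alpha/p)\psi_t$ | $\le\alpha^2/p$ |

*Table 1: Guarantees proved here, with $\psi_t$ the published radius. The first two rows give exactly the published conclusions.*

## 2 Preliminaries

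### 2.1 Problem Setting

**Data Stream.** The pairs $(x_t,y_t)$ are i.i.d. The label is $y_t=0$ (OOD) with probability $\gamma\in(0,1)$ and $y_t=1$ (ID) otherwise. Given its label, $x_t$ has law $\mathcal D_{y_t}$. Independent coins $b_t\sim\mathrm{Bernoulli}(p)$ decide which accepted inputs are checked. Let $\mathcal F_t$ contain everything up to time $t$, including any randomness used in training. The triple $(x_t,y_t,b_t)$ is independent of $\mathcal F_{t-1}$.

**Scoring Functions and FPR.** A scoring function $g$ with threshold $\lambda$ accepts $x$ when $g(x)>\lambda$, so
$$\mathrm{FPR}(g,\lambda)=\mathbb P_{x\sim\mathcal D_0}\big(g(x)>\lambda\big).$$
We fix $\alpha,\delta,p\in(0,1)$ and a finite grid $\Lambda$ of thresholds. Logarithms are natural.

## 3 Methodology

We recall the calibration-safe version of ASAT (Yamada et al., 2026, Appendix C), which is the subject of their theorem.

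### 3.1 ASAT Workflow

Let $(\widehat g_t,\widehat\lambda_t)$ be the pair in use at the end of step $t$. The input $x_t$ receives the importance weight
$$
Z_t=\mathbf 1\{y_t=0\}\cdot
\begin{cases}
1, & \widehat g_{t-1}(x_t)\le\widehat\lambda_{t-1},\\
b_t/p, & \widehat g_{t-1}(x_t)>\widehat\lambda_{t-1}.
\end{cases}
$$

The scoring functions are numbered $g^{(1)},g^{(2)},\dots$ in order of training. The function $g^{(k)}$ is trained at a stopping time $\tau_k$ and is $\mathcal F_{\tau_k}$-measurable. Here $\tau_1=0$, and $\tau_k=\infty$ if there is no $k$th function. The training method plays no role in the guarantee.

### 3.2 Learning Thresholds

**FPR Estimate and Radius.** With all sums over $\tau_k<u\le t$, put
$$
N_{k,t}=\sum Z_u,\qquad
c_{k,t}=1+\frac{1-p}{p^2}\cdot\frac{\sum\mathbf 1\{Z_u=1/p\}}{N_{k,t}},\qquad
\widehat{\mathrm{FPR}}_{k,t}(\lambda)=\frac{\sum Z_u\mathbf 1\{g^{(k)}(x_u)>\lambda\}}{N_{k,t}},
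$$
$$
\psi_{k,t}=\sqrt{\frac{3c_{k,t}}{N_{k,t}}\left[2\log\log\frac{3c_{k,t}N_{k,t}}{2}+2\log\frac{4k|\Lambda|}{\delta}\right]}.
$$
Thresholds for $g^{(k)}$ are obtained from
$$
\min_{\lambda\in\Lambda}\ \lambda\quad\text{s.t.}\quad\widehat{\mathrm{FPR}}_{k,t}(\lambda)+\psi_{k,t}\le\alpha, \tag{Q1}
$$
which counts as infeasible while $N_{k,t}=0$.

We drop the index $k$ when it is that of the active function $\widehat g_t$. The published radius has the update count $U_t\ge k$ in place of $k$. A larger value only widens the radius, so our guarantee covers it too.

**Deployment.** The run opens with a *cold start*, during which $g^{(1)}$ is active with threshold $+\infty$. A function is *deployed* when it is first put into use with a finite threshold, and the first deployment ends the cold start. Later functions are calibrated in the background until they are deployed. Our proof uses only two properties of this procedure:

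- **(D1)** A function is deployed only at a time when (Q1) is feasible for it.
- **(D2)** Every finite threshold in use satisfied the constraint of (Q1) for the active function at some time between its deployment and the present, inclusive.

## 4 Theoretical Analysis

**Proposition 1 (FPR control).** *Let $\rho\in(0,\alpha]$ be a constant such that $\psi_{k,t}\le\rho$ whenever $g^{(k)}$ is deployed at time $t$. By (D1), the value $\rho=\alpha$ always qualifies. Put $K=\max\{1,\rho/p\}$. With probability at least $1-\delta$, both of the following hold.*

*a) For every $t$ with $N_t>0$,*
$$\max_{\lambda\in\Lambda}\big|\widehat{\mathrm{FPR}}_t(\lambda)-\mathrm{FPR}(\widehat g_t,\lambda)\big|<K\psi_t.$$

*b) For every $t$, we have $\mathrm{FPR}(\widehat g_t,\widehat\lambda_t)\le K\alpha$.*

*In particular, $K=1$ if $p\ge\alpha$. Also, $K=1$ for every $p$ if deployment additionally waits until $\psi_{k,t}\le p$.*

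**Interpretation.** The published theorem asserts a) and b) with $K=1$, for all $p$ and all
$$t\ge t_0=\min\{u:c_uN_u\ge173\log(4/\delta)\}.$$
For $p\ge\alpha$, Proposition 1 gives this statement in full and removes $t_0$. Every pair $(\alpha,p)$ used by Yamada et al., including those in their sensitivity study, lies in this range. The next result shows that the unrestricted statement is false.

**Proposition 2 (Failure for small $p$).** *Let $\alpha\le0.1$ and $\Lambda=\{0,1\}$. Let $n$ be the least positive integer with*
$$6\log\Big(\frac{16}{\delta}\log\frac{3n}{2}\Big)\le\alpha^2n.$$
*There are a stationary instance and an update schedule on which, with probability at least*
$$\exp\Big(-\frac{n\alpha p}{1-\alpha}\Big),$$
*the unchanged algorithm reaches a time $t\ge t_0$ at which the estimation error exceeds $\psi_t$ and the FPR exceeds $\alpha$.*

**Discussion.** For $\alpha=\delta=0.05$ we have $n\le20000$, since $6\log(320\log30000)<50$. The failure probability is therefore at least $e^{-20/19}>1/3$ at $p=10^{-3}$, and at least $e^{-2/19}>0.9$ at $p=10^{-4}$. The published theorem allows only $0.05$.

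As $\delta\to0$ we have $n\sim6\alpha^{-2}\log(1/\delta)$, so the lower bound equals $\delta^{6p/(\alpha(1-\alpha))+o(1)}$. This exceeds $\delta$ for small $\delta$ whenever $p<\alpha(1-\alpha)/6$, and in particular whenever $p\le\alpha/7$.

**Proof Sketch.** The product $c_tN_t$ is simply $V=\sum Z_u^2$. The claimed band is therefore an inequality $|M|\le Vr$, where $M$ is a martingale and $r=\psi_t/c_t$. Ville's inequality for $\prod_u(1\pm\theta X_u)$, where the $X_u$ are the increments of $M$, gives
$$\frac{|M|}{V}<\frac{r^2}{4\theta}+\frac{3\theta}{4}.$$
The right side is at most $r$ exactly when $r/3\le\theta\le r$. One of the values $\theta=p/3,\,p/9,\,p/27,\dots$ lies in that interval as soon as $r\le p$. The algorithm itself supplies this condition when $p\ge\alpha$, because feasibility of (Q1) forces $r\le\alpha$, and $r$ never increases afterward. Appendix A gives the complete proofs.

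## 5 Related Works

**FPR Control for OOD Detection.** Vishwakarma et al. (2024) introduced this approach to threshold calibration for a fixed scoring function. Yamada et al. (2026) extended it to learned scoring functions. The algorithm, the radius, the martingale, and the union bound over thresholds and scoring functions used here are theirs. Both papers obtain concentration from Balsubramani (2015). The unmet hypothesis described in Section 1 occurs in the proof of Proposition 2 of Yamada et al., where Balsubramani's uniform Hoeffding bound (Theorem 4) is applied.

**Time-uniform Confidence Sequences.** Our concentration technique is classical. Geometric families of linear boundaries go back to Darling and Robbins (1967). Howard et al. (2021, Theorem 1) develop them in general under the name *stitching*, and theirs is the closest result to our Lemma 1. Deriving the LIL from products with constant bets follows Shafer and Vovk (2001, Chapter 5). Bounding such products through realized squared increments appears in Fan et al. (2015). That a self-normalized LIL can fail without a bound on the increments was shown by de la Peña et al. (2004).

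Lemma 1 is a stripped-down stitching argument. The general stitched boundary has an extra term proportional to the increment bound $1/p$, and it would still have to be tuned and compared with $\psi_t$. We choose the grid ratio $3$ and the exponent $3/2$ so that the linear bounds fall directly below the published radius, and we use (Q1) in place of a burn-in argument.

**Importance-Weighted Risk Control.** Karampatziakis et al. (2021) and Waudby-Smith et al. (2022) use betting martingales with importance weights for off-policy inference. Xu et al. (2024) use them for risk control with randomly queried labels, and Hultberg et al. (2026) give anytime-valid conformal risk control with importance weights. These works construct their own confidence bounds, whereas we certify the one that ASAT already uses.

## 6 Conclusion

The FPR guarantee for calibration-safe ASAT follows from Ville's inequality and a quadratic bound on the logarithm. It holds as published when $p\ge\alpha$. For smaller $p$ it can fail, and one extra check at deployment restores it.

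## 7 Limitations and Future Work

**The Exact Range of $p$.** We do not determine every $(\alpha,\delta,p)$ for which the unchanged algorithm satisfies the published statement. In particular, for $\alpha(1-\alpha)/6\le p<\alpha$ we prove it only up to the factor $\alpha/p$, and we have no counterexample.

**The Practical Variant.** Like the original theorem, our results do not cover the version of ASAT used in experiments, which calibrates on its training data with a heuristic radius.

## References

- A. Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2015.
- D. A. Darling and H. Robbins. Iterated logarithm inequalities. *Proc. Natl. Acad. Sci. USA* 57, 1967.
- V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.
- X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20, 2015.
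- S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.
- B. Hultberg, D. Zachariah, and A. H. Ribeiro. Anytime-valid conformal risk control. arXiv:2602.04364, 2026.
- N. Karampatziakis, P. Mineiro, and A. Ramdas. Off-policy confidence sequences. arXiv:2102.09540, 2021.
- G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.
- J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.
- H. Vishwakarma, H. Lin, and R. K. Vinayak. Taming false positives in out-of-distribution detection with human feedback. *AISTATS*, 2024.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.
- Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.
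- D. Yamada, H. Vishwakarma, and R. K. Vinayak. ASAT: Adaptive scoring and thresholding with human feedback for robust out-of-distribution detection. *Trans. Mach. Learn. Res.*, 2026. arXiv:2505.02299.

## Appendix

## A Proofs

**Tools and Notation.** Ville's inequality (Ville, 1939) states that a nonnegative martingale with $W_0=1$ satisfies $\mathbb P(\exists t:W_t\ge a)\le1/a$ for every $a>0$. We also use the bound
$$\sum_{j\ge1}j^{-3/2}\le\int_{1/2}^\infty x^{-3/2}\,dx=2\sqrt2,$$
which holds by convexity. For $\varepsilon\in(0,1]$ and $v\ge1$, define
$$
L_\varepsilon(v)=\log\Big(\frac4\varepsilon\log\frac{3v}2\Big),\qquad r_\varepsilon(v)=\sqrt{\frac{6L_\varepsilon(v)}{v}}.
$$
We always have $L_\varepsilon(v)\ge\log(4\log\frac32)>\frac13$, and $L_\varepsilon(v)>\log4>1$ once $v\ge2$. Hence
$$
r_\varepsilon(v)\le1\quad\Longrightarrow\quad v>2\ \text{ and }\ L_\varepsilon(v)>1. \tag{1}
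$$
Also, $r_\varepsilon$ is decreasing on $[2,\infty)$, because there $vL_\varepsilon'(v)=1/\log(3v/2)<1<L_\varepsilon(v)$.

**Lemma 1.** *Let $q,\varepsilon\in(0,1]$. Let $X_u$ be martingale differences and $w_u$ adapted weights with $|X_u|\le w_u$ and $w_u\in\{0\}\cup[1,1/q]$. Put $M_t=\sum_{u\le t}X_u$ and $V_t=\sum_{u\le t}w_u^2$. With probability at least $1-\varepsilon^{3/2}/4$, every $t$ with $V_t>0$ satisfies*
$$
|M_t|<V_t\,r_\varepsilon(V_t)\max\{1,\ r_\varepsilon(V_t)/q\}.
$$

*Proof.* Let $\theta_j=q3^{-j}$ for $j\ge1$. Since $|\theta_jX_u|\le\frac13$, the two products $\prod_{u\le t}(1\pm\theta_jX_u)$ are positive martingales starting at $1$. By Ville's inequality, they stay below $(8j/\varepsilon)^{3/2}$ for all $j$ and $t$, except with probability at most
$$2\sum_{j\ge1}\Big(\frac{\varepsilon}{8j}\Big)^{3/2}\le\frac{\varepsilon^{3/2}}4.$$
For $|x|\le\frac13$, the Taylor series gives $\log(1+x)\ge x-\frac{x^2}{2(1-|x|)}\ge x-\frac34x^2$. Outside the exceptional event, taking logarithms therefore yields
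$$
\theta_j|M_t|<\tfrac32\log(8j/\varepsilon)+\tfrac34\theta_j^2V_t\qquad\text{for all }j,t. \tag{2}
$$

The rest is deterministic. Fix $t$ with $V_t>0$, and write $L=L_\varepsilon(V_t)$, $r=r_\varepsilon(V_t)$, and $A=\max\{1,r/q\}$. If $r>1$, the claim follows from $|M_t|\le\sum_{u\le t} w_u\le V_t$.

If $r\le1$, take the least $j$ with $\theta_j\le r$. Either $j=1$ or $r<3\theta_j$, and in both cases
$$\frac r{3A}\le\theta_j\le r\qquad\text{and}\qquad r\le3^{1-j}.$$
By (1), we have $3V_t/2=9L/r^2>9^j>e^{2j}$, so $L>\log(8j/\varepsilon)$. Dividing (2) by $\theta_jV_t$ and using $L/V_t=r^2/6$ gives
$$\frac{|M_t|}{V_t}<\frac{r^2}{4\theta_j}+\frac{3\theta_j}4.$$
The right side is convex in $\theta_j$. At the endpoints $r/(3A)$ and $r$, it equals $(3A+1/A)\,r/4$ and $r$ respectively. Both values are at most $Ar$. ∎

**Proof of Proposition 1.** Put $\varepsilon_k=\delta/(k|\Lambda|)$ and $V_{k,t}=\sum_{\tau_k<u\le t}Z_u^2$. When $N_{k,t}>0$, put $r_{k,t}=r_{\varepsilon_k}(V_{k,t})$. Summing the identity $Z_u^2=Z_u+\frac{1-p}{p^2}\mathbf 1\{Z_u=1/p\}$ shows that $V_{k,t}=c_{k,t}N_{k,t}$. Thus
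$$
\psi_{k,t}=\frac{V_{k,t}\,r_{k,t}}{N_{k,t}}\ge r_{k,t}. \tag{3}
$$

For each $k$ and each $\lambda\in\Lambda$, set
$$
w_u=\mathbf 1\{u>\tau_k\}Z_u,\qquad X_u=w_u\Big(\mathbf 1\{g^{(k)}(x_u)>\lambda\}-\mathrm{FPR}(g^{(k)},\lambda)\Big).
$$
Averaging over the coin gives $\mathbb E[Z_u\mid\mathcal F_{u-1},x_u,y_u]=\mathbf 1\{y_u=0\}$. The event $\{u>\tau_k\}$ lies in $\mathcal F_{u-1}$, and on this event $g^{(k)}$ is already determined. Hence $\mathbb E[X_u\mid\mathcal F_{u-1}]=0$. Moreover, $M_t/N_{k,t}$ is the estimation error of $g^{(k)}$ at $\lambda$.

Apply Lemma 1 to each of these sequences with $q=p$ and $\varepsilon=\varepsilon_k$. Apply it also with $q=1$ and $\varepsilon=\varepsilon_1$ to the sequences for $k=1$ stopped at the end of the cold start, whose weights lie in $\{0,1\}$. The total failure probability is at most
$$
\frac{|\Lambda|}4\Big(\varepsilon_1^{3/2}+\sum_{k\ge1}\varepsilon_k^{3/2}\Big)\le\frac{1+2\sqrt2}4\,\delta<\delta.
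$$
Assume from now on that none of these failures occurs.

*Part a).* During the cold start, Lemma 1 and (3) put the error below $\psi_t$ if $r_t\le1$. If $r_t>1$, the error is at most $1<\psi_t$.

When $g^{(k)}$ is deployed, (3) gives $r_{k,t}\le\rho<1$. This bound persists at all later times, by (1) and the monotonicity of $r_{\varepsilon_k}$. Lemma 1 and (3) then put the error below $\max\{1,\rho/p\}\,\psi_{k,t}=K\psi_{k,t}$.

*Part b).* The threshold $+\infty$ has FPR zero. By (D2), any other threshold $\lambda$ in use with $g^{(k)}$ satisfied the constraint of (Q1) at some time $s$ at or after deployment. By the preceding paragraph,
$$
\mathrm{FPR}(g^{(k)},\lambda)\le\widehat{\mathrm{FPR}}_{k,s}(\lambda)+K\psi_{k,s}\le K\alpha.\qquad∎
$$

This completes the proof of the guarantee. The remaining proof only establishes that a condition on $p$ is necessary.

**Proof of Proposition 2.** *The instance.* Fix $h\in(0,\alpha)$. On the space $\{0,1,2\}$, let $\mathcal D_1$ be the point mass at $1$, and let
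$$\mathcal D_0(\{0\})=1-\alpha-h,\qquad\mathcal D_0(\{1\})=2h,\qquad\mathcal D_0(\{2\})=\alpha-h.$$
Start from $g^{(1)}(x)=\mathbf 1\{x=2\}$, and let the training class consist of the single function $g^{(2)}(x)=\mathbf 1\{x\ge1\}$. At threshold $0$, these functions have FPR $\alpha-h$ and $\alpha+h$. Their true positive rates are $0$ and $1$, so $g^{(2)}$ passes ASAT's model selection test when the ID sample is large.

*The first function settles at threshold $0$.* Consider a reference run, on the same data and coins, in which $g^{(1)}$ is never replaced. By the martingale strong law, a martingale with bounded increments is almost surely $o(t)$. Applying this to the differences $Z_u-\gamma$ and $X_u$ gives, almost surely,
$$N_{1,t}/t\to\gamma\qquad\text{and}\qquad\widehat{\mathrm{FPR}}_{1,t}(0)\to\alpha-h.$$
Since $N_{1,t}\le V_{1,t}\le N_{1,t}/p$, equation (3) gives $\psi_{1,t}\to0$. So the reference threshold is $0$ at all large times.

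Choose an integer $\omega$ such that the event $G$, that this threshold is $0$ at all times $t\ge\omega$, has probability at least $1-h$. In the actual run, train $g^{(2)}$ at the $\omega$th labeled OOD point, so that $\omega\le\tau_2<\infty$ almost surely. Schedule the next training more than $n$ labeled OOD points later. The two runs agree until $g^{(2)}$ is deployed.

*Calibration misses every false positive.* List the OOD arrivals after $\tau_2$, omitting those with $x_u=2$ and $b_u=0$. Let $E$ be the event that the first $n$ listed arrivals all have $x_u=0$. The stream after the stopping time $\tau_2$ is again i.i.d., so
$$\mathbb P(E)=\left(\frac{1-\alpha-h}{1-(1-p)(\alpha-h)}\right)^{n}.$$

Work on $E\cap G$. Until $g^{(2)}$ is deployed, the listed arrivals are exactly the labeled OOD points, and each of the first $n$ has weight $1$. After $m\le n$ of them, we have $\widehat{\mathrm{FPR}}_{2,t}\equiv0$ and $\psi_{2,t}=r_{\delta/4}(m)$. By the definition of $n$, (Q1) first becomes feasible at $m=n$, and $g^{(2)}$ is then deployed with threshold $0$. Its FPR and its estimation error both equal
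$$\alpha+h>\alpha\ge\psi_t.$$

At this time, (1) and $\alpha\le0.1$ give
$$c_tN_t=n\ge600\log(16/\delta)>173\log(32/\delta).$$
Hence $t\ge t_0$. The stronger waiting condition $c_tN_t\ge173\log(4/\delta_2)$ with $\delta_2=\delta/8$, which appears in the published proof, is met as well.

Finally, as $h\to0$,
$$
\mathbb P(E\cap G)\ \ge\ \mathbb P(E)-h\ \longrightarrow\ \Big(1+\frac{\alpha p}{1-\alpha}\Big)^{-n}\ >\ \exp\Big(-\frac{n\alpha p}{1-\alpha}\Big).
$$
Any sufficiently small $h$ gives the required instance. ∎
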